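# Stochastic Expected Regret Controls Adversarial High-Probability Regret in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin et al. [2012] studied whether exponential weights can keep up, with high probability, with algorithms designed for stochastic bandits. We answer a worst-case version of this question for partial monitoring, where the learner need not observe its own reward. We consider games with a compact action set, a finite signal alphabet, and continuous dependence on the action. Suppose that for every horizon $n\le T$ some algorithm has expected regret at most $cn^\alpha$, relative to the best action, in all i.i.d. environments, where $c\ge1$ and $\frac12\le\alpha<1$. We show that an exponential weights algorithm then has regret $O(cT^\alpha\ln^{1-\alpha}(2N/\delta)\ln(eT))$, with probability $1-\delta$, against $N$ experts and an adaptive adversary. The constant does not depend on the game. The algorithm is a variant of exploration by optimization, and we make no claim of computational efficiency. The new ingredient is a lower bound on stochastic regret in terms of the decision-estimation coefficient that requires neither observed rewards nor a bound on the number of actions.

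## 1. Introduction

Regret guarantees differ along two axes. The environment may be stochastic or adversarial, and the bound may hold in expectation or with high probability. An in-expectation bound in stochastic environments is the weakest combination and usually the easiest to prove, for example by confidence intervals and elimination. A high-probability bound against an adaptive adversary is the strongest. It usually requires reward estimates built for the problem at hand, as in EXP3.P [Auer et al., 2002].

Seldin et al. [2012] examined EXP3 in stochastic multiarmed bandits and compared it with algorithms specialized to that setting. Their motivation was that Gibbs distributions over importance-weighted estimates extend to richer problems, such as side information [Seldin et al., 2011] and partly adversarial rewards. Their study suggests a general question. Can an algorithm that exploits independence, and is judged only in expectation, have a much better worst-case regret than exponential weights can guarantee with high probability?

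Partial monitoring is the natural setting for this question, because it allows any relation between rewards and feedback. For a fixed finite game, the minimax regret is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [Bartók et al., 2014; Lattimore and Szepesvári, 2019]. Lattimore [2022] determined the exponent for games with finitely many actions and infinitely many outcomes, and showed that every exponent in $[\frac12,1]$ occurs. The upper and lower bounds in these results differ by game-dependent factors. They leave the question open when the number of actions is large compared with the horizon, or infinite.

Exploration by optimization [Lattimore and Szepesvári, 2020; Lattimore and György, 2021] generalizes EXP3 by optimizing the sampling distribution and the estimates in each round. Foster et al. [2022] gave a high-probability version. Its regret is bounded by the decision-estimation coefficient (DEC) of the convexified problem and the logarithm of the number of actions. Their upper bound covers partial monitoring but, as they point out, their lower bound requires observed rewards.

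The difficulty with unobserved rewards is the following. If two environments are hard to distinguish, then a run of a good algorithm in one of them is good for the other with constant probability. On the remaining runs it may be very bad for the other environment without any sign of this in the feedback. The algorithm's average behavior therefore need not be good for both. We get around this by applying the stochastic algorithm repeatedly, each time to the posterior mean produced by its previous run.

### 1.1. Summary of the Main Contributions

All results concern games with compact action sets, finitely many signals, and continuous dependence on the action. The positive results assume stochastic expected regret at most $cn^\alpha$ for all $n\le T$, with $c\ge1$ and $\alpha\in[\frac12,1)$.

Theorem 1 converts this assumption into a high-probability bound against adaptive adversaries, at the cost of logarithmic factors. The bound has a PAC-Bayesian form and allows adversarial side information.

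Theorem 1 rests on Theorem 2, which bounds the DEC by the stochastic regret with no dependence on the numbers of actions, outcomes or signals. Its main step is Lemma 3.

Corollary 4 shows that stochastic expected regret and adversarial high-probability regret have the same exponent, once exponents below $\frac12$ are rounded up to $\frac12$, provided that the rewards have subpolynomial metric entropy.

Theorem 5 shows that the stochastic algorithm must compete with all actions. If it competes only with the experts, then expected regret $O(\sqrt n)$ is compatible with unavoidable regret $\Omega(T^{3/4})$ with constant probability.

## 2. Problem Setting and Definitions

A *game* consists of a compact metric space $\mathcal A$ of actions, a set $\mathcal Z$ of outcomes, a finite set $\mathcal S$ of signals, rewards $r(a,z)\in[0,1]$, and signal probabilities $q(s|a,z)$. For every $z$ and $s$, the functions $r(\cdot,z)$ and $q(s|\cdot,z)$ are continuous. Compactness and continuity hold automatically when $\mathcal A$ is finite.

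The learner knows the game. In round $t$ the environment picks $Z_t$. The learner picks $A_t$ without seeing $Z_t$, earns $r(A_t,Z_t)$, and observes only a signal $S_t\sim q(\cdot|A_t,Z_t)$. All strategies are assumed measurable.

**Stochastic environments.** A stochastic environment is a finitely supported distribution $M$ on $\mathcal Z$, from which the outcomes are drawn independently. We extend $r$ and $q$ linearly to such $M$, and $r$ also to distributions $p$ on $\mathcal A$. Define
$$R^*(M)\equiv\max_a r(a,M),\qquad \Delta(p,M)\equiv R^*(M)-r(p,M)\ge0 .$$
For an algorithm run for $k$ rounds, let $P_M$ be the law in environment $M$ of its *transcript* $Y=(A_1,S_1,\dots,A_k,S_k)$. Let $\hat p_Y$ be the empirical distribution of $A_1,\dots,A_k$. The expected regret of the algorithm is $k\,\mathbb E_M\Delta(\hat p_Y,M)$.

Let $c\ge1$ and $\alpha\in[\frac12,1)$. We call the game *$(c,\alpha)$-learnable up to $T$* if for every $k\le T$ there is an algorithm whose expected regret over $k$ rounds is at most $ck^\alpha$ in every stochastic environment.

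**Adversarial environments.** There are $N$ experts. In round $t$ an adaptive adversary, knowing everything that happened in earlier rounds, picks $Z_t$ and advice $a_t^1,\dots,a_t^N\in\mathcal A$. The learner sees the advice before acting. The regret to expert $x$ is
$$\mathrm{Reg}_t(x)\equiv\sum_{i=1}^t\big(r(a_i^x,Z_i)-r(A_i,Z_i)\big).$$
Constant advice gives the regret to fixed actions. Advice computed from contexts gives the regret to a class of policies.

**Information and priors.** The squared Hellinger distance between signal distributions is
$$h_a(M,M')\equiv1-\sum_s\sqrt{q(s|a,M)\,q(s|a,M')},\qquad h_p\equiv\mathbb E_{a\sim p}\,h_a .$$
The function $h_p$ takes values in $[0,1]$ and is convex in each argument, and $\sqrt{h_p}$ satisfies the triangle inequality. We write $\mathrm{TV}$ for total variation distance, normalized to $[0,1]$.

A *prior* $\nu$ is a Borel distribution over the environments supported on some finite subset of $\mathcal Z$. Its *gap* is
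$$G(\nu)\equiv\mathbb E_\nu R^*(M)-R^*(\mathbb E_\nu M)\in[0,1].$$
By linearity of $r$, for every $p$,
$$\mathbb E_\nu\Delta(p,M)=G(\nu)+\Delta(p,\mathbb E_\nu M).\tag{1}$$

## 3. Algorithm

We use a variant of the ExO$^+$ algorithm of Foster et al. [2022], parametrized so that its analysis is short. It maintains positive weights $w_t$ on the experts. A *table* $\tau=(\tau_s)_{s\in\mathcal S}$ assigns a distribution over experts to each signal.

> **Algorithm 1.**
>
> **Input:** parameters $\varepsilon,\gamma>0$ and a positive distribution $\mu$ over experts.
>
> **Initialization:** $w_1=\mu$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe the advice. Find a distribution $Q_t$ over pairs $(a,\tau)$ of an action and a table such that, for all experts $x$ and outcomes $z$,
> $$\mathbb E_{(a,\tau)\sim Q_t}\left[r(a_t^x,z)-r(a,z)+\gamma\left(\sum_s q(s|a,z)\frac{2w_t(x)}{w_t(x)+\tau_s(x)}-1\right)\right]\le\varepsilon.\tag{2}$$
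> 2. Draw $(A_t,\tau)\sim Q_t$, play $A_t$, and observe $S_t$.
> 3. Set $w_{t+1}=\frac12(w_t+\tau_{S_t})$.

The weights form a Gibbs distribution with learning rate $1/\gamma$ over the cumulative sums of the estimates $\gamma\ln(w_{t+1}(x)/w_t(x))$. Condition (2) says that when an expert outperforms the learner by more than $\varepsilon$, its inverse weight shrinks in expectation. Controlling the inverse weight of the best arm is also the central step in the analysis of Seldin et al. [2012]. Our task is to show that (2) can be satisfied with small $\varepsilon$ and $\gamma$.

## 4. Examples

Three familiar games illustrate the bound $cT^\alpha\ln^{1-\alpha}(2N/\delta)\ln(eT)$ proved below. In each of them a direct analysis saves logarithmic factors.

**Multiarmed bandits.** Take $K$ actions, $\mathcal Z=[0,1]^K$, $r(a,z)=z_a$, and a Bernoulli signal with mean $z_a$. Here $\alpha=\frac12$ and $c=O(\sqrt K)$ [Audibert and Bubeck, 2009]. We recover the $\sqrt{KT\ln(N/\delta)}$ rate of Exp4.P [Beygelzimer et al., 2011] up to the factor $\ln(eT)$. For large $T$ and small $\delta$ there are lower bounds of order $\sqrt{KT\ln N/\ln K}$ [Seldin and Lugosi, 2016] and $\sqrt{KT\ln(1/\delta)}$ [Gerchinovitz and Lattimore, 2016]. So the dependence on $N$ and $\delta$ has to multiply $c$.

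**Thresholds.** Take actions $a\in\{1,\dots,N\}$ and fully observed outcomes $(i,y)\in\{1,\dots,N\}\times\{0,1\}$. The reward is $1$ if $y=\mathbb I_{\{i\ge a\}}$ and $0$ otherwise. Thresholds have VC dimension one, so following the leader gives $\alpha=\frac12$ with an absolute constant $c$. An adversary can force regret $\Omega(\sqrt{T\ln N})$ for $T\ge\log_2N$ [Ben-David et al., 2009]. So the factor $\sqrt{\ln N}$ is needed even when the experts are the actions themselves.

**A revealing action.** Take $K$ actions and finitely many outcomes. One action reveals the outcome and the others give no feedback. Exploring and then committing gives $\alpha=\frac23$ and $c=O(\ln^{1/3}(2K))$. We recover the $T^{2/3}$ rate of Cesa-Bianchi et al. [2006] up to logarithmic factors.

## 5. Analysis

**Theorem 1** *Let the game be $(c,\alpha)$-learnable up to $T$. Let $n=4^\ell\le T$ for an integer $\ell\ge0$, and set*
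$$\varepsilon\equiv10(\ell+4)\,c\,n^{\alpha-1},\qquad\gamma\equiv1600\,n\,\varepsilon.\tag{3}$$
*Then Algorithm 1 is well defined. For every adaptive adversary and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\le T$ and all distributions $\rho$ over experts,*
$$\sum_x\rho(x)\,\mathrm{Reg}_t(x)\le\varepsilon t+\gamma\left(2\,\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta\right)+\sqrt{\frac T2\ln\frac2\delta}.\tag{4}$$
*In particular, let $L\equiv\ln(2N/\delta)$, let $\mu$ be uniform, and let $n$ be the largest power of $4$ not exceeding $\max\{1,T/(3200L)\}$. Then with probability at least $1-\delta$,*
$$\max_{t\le T}\max_x\mathrm{Reg}_t(x)\le1700\,c\,T^\alpha L^{1-\alpha}\ln(eT).\tag{5}$$

The theorem is a consequence of the following trade-off between regret and information in a single round.

**Theorem 2** *Let the game be $(c,\alpha)$-learnable up to $T$, and let $n,\varepsilon,\gamma$ be as in Theorem 1. For every finitely supported prior $\nu$ there is a distribution $p$ on $\mathcal A$ such that, for every stochastic environment $M'$,*
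$$\mathbb E_\nu\Delta(p,M)\le\varepsilon+\gamma\,\mathbb E_\nu h_p(M,M').$$

The Bayesian form of the DEC of Foster et al. [2021], for the convex class of all stochastic environments, is
$$\mathrm{dec}_\gamma\equiv\sup_{\nu,M'}\inf_p\mathbb E_\nu\big[\Delta(p,M)-\gamma h_p(M,M')\big],$$
with $\nu$ finitely supported. Theorem 2 gives $\mathrm{dec}_\gamma\le\varepsilon$. Equivalently, if $\mathrm{dec}_\gamma>\varepsilon$, then at some horizon $k\le n$ every algorithm has expected regret above $ck^\alpha$ in some i.i.d. environment.

The main step is the next lemma. It says that $R^*$ is almost affine on any convex set of environments that a good algorithm fails to tell apart.

**Lemma 3** *Let $\mathcal C$ be a closed convex set of environments supported on a common finite set, and let $\bar M\in\mathcal C$. Suppose that an algorithm satisfies, for all $M\in\mathcal C$,*
$$\mathbb E_M\Delta(\hat p_Y,M)\le b,\qquad\mathrm{TV}(P_M,P_{\bar M})\le\tfrac14 .$$
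*Then:*

*(i) every prior $\nu$ on $\mathcal C$ satisfies $G(\nu)\le ib+2^{-i}$ for all integers $i\ge0$;*

*(ii) every prior $\nu$ supported on $\bar M$ and at most two other points of $\mathcal C$ satisfies $G(\nu)\le2b$.*

Theorem 1 also applies to the regret to the best of infinitely many actions. Let $V(T)$ be the minimax expected regret in stochastic environments. Let $U(T)$ be the infimum of all $b\ge0$ for which some algorithm guarantees, against every adaptive adversary,
$$\mathbb P\left\{\max_a\sum_{t\le T}\big(r(a,Z_t)-r(A_t,Z_t)\big)>b\right\}\le\frac1T .$$
Let $N(\eta)$ be the smallest number of actions whose reward functions approximate every $r(a,\cdot)$ within $\eta$ in the supremum norm.

**Corollary 4** *Suppose that $\ln N(\eta)=O(\eta^{-\beta})$ as $\eta\to0$, for every $\beta>0$. This holds, for example, if $\mathcal A\subset\mathbb R^d$ and the rewards are uniformly Lipschitz in the action. Then*
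$$\max\left\{\frac12,\limsup_{T\to\infty}\frac{\ln(1+U(T))}{\ln T}\right\}=\max\left\{\frac12,\limsup_{T\to\infty}\frac{\ln(1+V(T))}{\ln T}\right\}.$$

Theorem 1 assumes low regret to all actions, although its conclusion concerns only the experts. Low regret to the experts alone would not suffice, even for a conclusion about stochastic environments. The proof is in Appendix A.

**Theorem 5** *For every $T\ge5184$ there are a game with four actions, two outcomes and two signals, and two experts with constant advice, with the following properties.*

*(i) One algorithm has expected regret at most $5\sqrt n$ to each expert, for every $n$ and in every stochastic environment.*

*(ii) For every algorithm there is a stochastic environment in which $\max_x\mathrm{Reg}_T(x)\ge\frac13T^{3/4}$ with probability at least $\frac14$.*

### 5.1. Proofs

We use two known results. The first is a minimax theorem.

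**Lemma 6 ([Fan, 1953])** *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $\Xi$ be a convex set. Let $F:X\times\Xi\to\mathbb R$ be affine in each argument and continuous in the first. Then $\min_X\sup_\Xi F=\sup_\Xi\min_XF$.*

The second is a form of the subadditivity of Hellinger distance [Jayram, 2009; Foster et al., 2021]. Appendix B proves it with the constants we need.

**Lemma 7** *Consider an algorithm run for $k$ rounds, and let $p\equiv\mathbb E_{\bar M}\,\hat p_Y$. If $k\,h_p(M,\bar M)\le\frac1{100}$, then $\mathrm{TV}(P_M,P_{\bar M})\le\frac14$.*

We first derive Theorem 1 from Theorem 2. This part follows Lattimore and György [2021] and Foster et al. [2022], including the use of a posterior as the update (see also Xu and Zeevi [2023]).

**Lemma 8** *Under the assumptions of Theorem 1, for all positive weights and all advice there is a distribution satisfying (2).*

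**Proof of Lemma 8** Write $w$ for the weights. Let $X$ be the set of Borel distributions on the compact metric space of pairs $(a,\tau)$, with the weak topology. Let $\Xi$ be the set of finitely supported distributions of $(x,z)$. For each $(x,z)$ the integrand of (2) is continuous in $(a,\tau)$. By Lemma 6, it suffices to satisfy (2) on average over an arbitrary $\xi\in\Xi$.

Let $M_x$ be the law of $z$ given $x$ under $\xi$, chosen arbitrarily if $x$ has probability zero. Let $\nu$ be the law of $M_x$ under $\xi$, and let $M'\equiv\sum_xw(x)M_x$. Draw $a$ from the distribution $p$ that Theorem 2 provides for $\nu$. Writing $q_x(s)=q(s|a,M_x)$ and $q'(s)=q(s|a,M')$, use the table
$$\tau_s(x)=w(x)\,q_x(s)/q'(s).$$
If $q'(s)=0$, then $q_x(s)=0$ for all $x$, and we set $\tau_s=w$. Since the harmonic mean is at most the geometric mean,
$$\sum_sq_x(s)\frac{2w(x)}{w(x)+\tau_s(x)}=\sum_{s:\,q'(s)>0}\frac{2q_x(s)q'(s)}{q_x(s)+q'(s)}\le1-h_a(M_x,M').$$
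Also $r(a_t^x,M_x)\le R^*(M_x)$. The $\xi$-average of the left side of (2) is therefore at most $\mathbb E_\nu[\Delta(p,M)-\gamma h_p(M,M')]\le\varepsilon$. ■

The solution set of (2) lies in a compact metric space and has a closed graph as a function of the weights and the advice. Hence $Q_t$ can be selected measurably.

**Proof of Theorem 1** Let $p_t$ be the action marginal of $Q_t$, and let $d_t(x)\equiv r(a_t^x,Z_t)-r(p_t,Z_t)$. Let $\mathbb E_t$ denote expectation given the past, the current advice and $Z_t$. By (2),
$$\mathbb E_t\frac{w_t(x)}{w_{t+1}(x)}\le1+\frac{\varepsilon-d_t(x)}\gamma\le\exp\left(\frac{\varepsilon-d_t(x)}\gamma\right).$$
Consequently,
$$\Phi_t(x)\equiv\frac{\mu(x)}{w_{t+1}(x)}\exp\left(\frac1\gamma\sum_{i\le t}(d_i(x)-\varepsilon)\right)$$
is a nonnegative supermartingale with $\Phi_0(x)=1$. By Ville's inequality, with probability at least $1-\frac\delta2$ we have $\sum_x\mu(x)\Phi_t(x)\le\frac2\delta$ for all $t$. On this event, Jensen's inequality gives, for every $\rho$,
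$$\sum_x\rho(x)\ln\Phi_t(x)\le\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta .$$
Moreover,
$$\sum_x\rho(x)\ln\frac{w_{t+1}(x)}{\mu(x)}=\mathrm{KL}(\rho\|\mu)-\mathrm{KL}(\rho\|w_{t+1})\le\mathrm{KL}(\rho\|\mu).$$
Adding the two inequalities, we obtain
$$\sum_x\rho(x)\sum_{i\le t}d_i(x)\le\varepsilon t+\gamma\left(2\,\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta\right).$$
The variables $r(p_t,Z_t)-r(A_t,Z_t)$ are martingale differences with conditional range at most one. By the maximal Hoeffding–Azuma inequality, with probability at least $1-\frac\delta2$ their partial sums up to time $T$ are all at most $\sqrt{\frac T2\ln\frac2\delta}$. This proves (4).

We turn to (5). If $T<3200L$, the regret is at most $T\le\sqrt{3200}\,T^\alpha L^{1-\alpha}$. Otherwise,
$$\frac T{12800L}<n\le\frac T{3200L},$$
and $3200L>4^5$ gives $\ell+4\le\log_4T-1$. For a point mass $\rho$, the right side of (4) is at most $2\varepsilon T+\sqrt{TL}$. Since $\alpha\ge\frac12$ and $T\ge L$, this is at most
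$$\left(20\sqrt{12800}\,(\log_4T-1)+1\right)c\,T^\alpha L^{1-\alpha}\le1700\,c\,T^\alpha L^{1-\alpha}\ln T.$$
■

**Proof of Corollary 4** Stochastic environments are special adversaries and the regret is at most $T$, so $V(T)\le U(T)+1$. For the other direction, let $\alpha_0$ be the right side of the claimed identity. If $\alpha_0=1$ there is nothing to prove. Otherwise fix $\alpha\in(\alpha_0,1)$. For some $c$ the game is $(c,\alpha)$-learnable up to every $T$. Apply (5) with $\delta=1/T$, using a minimal $1/T$-cover as constant experts. The cover costs at most $1$ in regret, and $L=T^{o(1)}$. Thus $U(T)\le T^{\alpha+o(1)}$. Let $\alpha$ decrease to $\alpha_0$. ■

It remains to prove Lemma 3 and Theorem 2.

**Proof of Lemma 3** (i) Define the *spread* of a prior by
$$D(\nu)\equiv\mathbb E_\nu\mathrm{TV}(M,\mathbb E_\nu M)=\frac12\sum_z\mathbb E_\nu\big|M(z)-\mathbb E_\nu M(z)\big| .$$
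Rewards lie in $[0,1]$, so $R^*$ is $1$-Lipschitz in total variation. Hence $G(\nu)\le D(\nu)\le1$.

Draw $M\sim\nu$, run the algorithm in $M$, and let $M^+\equiv\mathbb E[M|Y]$. Let $\nu^+$ be the law of $M^+$. It has the same mean as $\nu$, and it is again a prior on $\mathcal C$ because $\mathcal C$ is closed and convex. We claim that
$$G(\nu^+)\ge G(\nu)-b,\qquad D(\nu^+)\le\tfrac12D(\nu).\tag{6}$$

For the first claim, $\hat p_Y$ is a function of $Y$ and $r$ is linear in the environment. Therefore
$$\mathbb E R^*(M^+)\ge\mathbb E\,r(\hat p_Y,M^+)=\mathbb E\,r(\hat p_Y,M)\ge\mathbb E R^*(M)-b .$$

The second claim is an instance of the contraction inequality of Dobrushin [1956]. Fix $z$, and define
$$\zeta\equiv M(z)-\mathbb EM(z),\qquad\varphi(Y)\equiv\operatorname{sign}\mathbb E[\zeta|Y],\qquad\psi(M)\equiv\mathbb E_M\varphi(Y).$$
For all $M\in\mathcal C$ we have $|\psi(M)-\psi(\bar M)|\le2\,\mathrm{TV}(P_M,P_{\bar M})\le\frac12$. Since $\mathbb E\zeta=0$,
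$$\mathbb E\big|\mathbb E[\zeta|Y]\big|=\mathbb E[\zeta\varphi(Y)]=\mathbb E\big[\zeta\,(\psi(M)-\psi(\bar M))\big]\le\tfrac12\mathbb E|\zeta| .$$
Summing over $z$ completes the proof of (6).

Apply the map $\nu\mapsto\nu^+$ a total of $i$ times. The resulting prior has gap at least $G(\nu)-ib$ and spread at most $2^{-i}$. Its gap is at most its spread, which proves (i).

(ii) Let the three points be $M_1,M_2,\bar M$. The measure $P_{M_1}\wedge P_{M_2}\wedge P_{\bar M}$ has mass at least $1-\frac14-\frac14=\frac12$. Let $p$ be the average of $\hat p_Y$ under its normalization. Since $\Delta\ge0$, each of the three points $M$ satisfies
$$\Delta(p,M)\le2\,\mathbb E_M\Delta(\hat p_Y,M)\le2b .$$
By (1), $G(\nu)\le\mathbb E_\nu\Delta(p,M)\le2b$. ■

**Proof of Theorem 2** We work within the environments supported on the finite set of outcomes used by $\nu$. Let $\bar M\equiv\mathbb E_\nu M$ and $\kappa\equiv cn^{\alpha-1}$. Note that $\kappa\ge2^{-\ell}$.

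*Step 1: the distribution $p$.* For $j=0,\dots,\ell$, take the assumed algorithm for horizon $n_j\equiv n/4^j$. Its expected regret per round is at most
$$cn_j^{\alpha-1}=4^{j(1-\alpha)}\kappa\le2^j\kappa .$$
Let $p_j\equiv\mathbb E_{\bar M}\hat p_Y$ be its average action distribution in $\bar M$, so that $\Delta(p_j,\bar M)\le2^j\kappa$. Let $p$ be the mixture that gives weight $2^{-j-1}$ to $p_j$, and the remaining weight to an optimal action for $\bar M$. Then
$$\Delta(p,\bar M)\le\tfrac12(\ell+1)\kappa.\tag{7}$$

*Step 2: gaps on sublevel sets.* Let $u(M)\equiv200\,n\,h_p(M,\bar M)$. This function is continuous and convex, and $u(\bar M)=0$. For integers $j\ge0$, let $\mathcal C_j\equiv\{M:u(M)\le2^j\}$. If $j\le\ell$ and $M\in\mathcal C_j$, then
$$n_j\,h_{p_j}(M,\bar M)\le n\,4^{-j}\,2^{j+1}h_p(M,\bar M)=\frac{2^{-j}u(M)}{100}\le\frac1{100}.$$
By Lemma 7, the algorithm for horizon $n_j$ satisfies the assumptions of Lemma 3 on $\mathcal C_j$ with $b=2^j\kappa$. Taking $i=\ell$ there and using $2^{-\ell}\le\kappa$, we find that every prior $\nu'$ on $\mathcal C_j$ satisfies
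$$G(\nu')\le(\ell+1)2^j\kappa,\tag{8}$$
$$G(\nu')\le2^{j+1}\kappa\quad\text{if $\nu'$ is supported on $\bar M$ and at most two other points.}\tag{9}$$
For $j>\ell$ both bounds hold trivially, because $2^j\kappa\ge1$.

*Step 3: splitting the prior.* Let $J\equiv2\ell+8$, so that $u\le200n\le2^J$. Define the *level* of $M$ as the smallest $j\ge0$ with $M\in\mathcal C_j$. Let $\pi_j$ be the probability of level $j$ under $\nu$. Let $M_j\in\mathcal C_j$ be the mean of $\nu$ conditioned on that level, with $M_j\equiv\bar M$ if $\pi_j=0$. Then
$$1\le W\equiv\sum_{j=0}^J2^j\pi_j\le1+2\,\mathbb E_\nu u(M).\tag{10}$$
Applying (8) to each conditional prior gives
$$\mathbb E_\nu R^*(M)-\sum_j\pi_jR^*(M_j)\le(\ell+1)\kappa W.\tag{11}$$

*Step 4: merging the levels.* We merge the points $M_j$ from the highest level down. At each stage we add an equal mass of $\bar M$, which moves the result down one level. Set $m_{J+1}\equiv0$ and $B_{J+1}\equiv\bar M$. For $j=J,\dots,0$, define a number $m_j$ and an environment $B_j$ by
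$$m_j\equiv\pi_j+2m_{j+1},\qquad2m_jB_j\equiv\pi_jM_j+2m_{j+1}B_{j+1}+m_j\bar M,\tag{12}$$
with $B_j\equiv\bar M$ if $m_j=0$.

We have $u(B_j)\le2^{j-1}$ by downward induction. Indeed, $u$ is convex, it is at most $2^j$ at $M_j$ and at $B_{j+1}$, and half of the weight in (12) is on $\bar M$. We also have $2^jm_j=\sum_{i\ge j}2^i\pi_i\le W$. The three points on the right of (12) lie in $\mathcal C_j$, so (9) gives
$$\pi_jR^*(M_j)+2m_{j+1}R^*(B_{j+1})+m_jR^*(\bar M)-2m_jR^*(B_j)\le2m_j\,2^{j+1}\kappa\le4\kappa W.\tag{13}$$

Summing the second identity of (12) over $j$, and using $\sum_j\pi_jM_j=\bar M$, we get $2m_0B_0=(1+\sum_jm_j)\bar M$. Hence $B_0=\bar M$ and $2m_0=1+\sum_jm_j$. The sum of (13) over $j$ therefore telescopes to
$$\sum_j\pi_jR^*(M_j)-R^*(\bar M)\le4(J+1)\kappa W=(8\ell+36)\kappa W.\tag{14}$$

*Step 5: conclusion.* By (11) and (14), $G(\nu)\le(9\ell+37)\kappa W$. Together with (1), (7) and (10), this gives
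$$\mathbb E_\nu\Delta(p,M)\le10(\ell+4)\kappa W\le\varepsilon\big(1+400\,n\,\mathbb E_\nu h_p(M,\bar M)\big).$$
Finally, for any stochastic environment $M'$, the triangle inequality and convexity give
$$\mathbb E_\nu h_p(M,\bar M)\le2\,\mathbb E_\nu h_p(M,M')+2h_p(\bar M,M')\le4\,\mathbb E_\nu h_p(M,M').$$
Since $\gamma=1600n\varepsilon$, the theorem follows. ■

### 5.2. Comparison with Other Regret Bounds

The closest work is Foster et al. [2022]. The passage from a bound on the DEC to high-probability regret is theirs, and Lemma 8 and the proof of (4) are a variant of their argument. Theorem 2 supplies the converse when rewards are not observed.

For observed rewards, in-expectation lower bounds through a constrained DEC are due to Foster et al. [2023] and Glasgow and Rakhlin [2023]. Running an algorithm in a reference environment, and relating the constrained and offset coefficients across scales, are ideas from that line of work. We therefore do not present the observed-reward case as a new phenomenon. Chen et al. [2024] and Chen and Rakhlin [2025] treat more general losses through quantile versions of the DEC. To our knowledge, their matching regret bounds still require the rewards to be observed or to be controlled by the observations. Lemma 3 replaces that requirement by convexity of the set of environments.

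Lattimore [2022] allows unobserved rewards and identifies the regret exponent of a fixed game with finitely many actions. Theorem 1 holds at every finite horizon with an absolute constant, and the number of comparators enters only through its logarithm. This uniformity is what permits infinite action sets in Corollary 4.

Seldin et al. [2012] analyze the specific EXP3 estimator in multiarmed bandits, whereas we optimize the estimator for the game. We use none of their results. In particular, their time-uniform Bernstein inequality (their Theorem 8) conflicts, as stated, with the law of the iterated logarithm. Our uniformity in $t$ comes from maximal inequalities with fixed parameters.

## 6. Discussion

Consider a game of Section 2 with a stochastic guarantee $cn^\alpha$, $\alpha\ge\frac12$, at all horizons up to $T$. We showed that high confidence, adaptive adversaries and expert advice together cost only logarithmic factors, whether or not the learner sees its rewards. To bound the adversarial regret of such a game, it is therefore enough to analyze any convenient algorithm on i.i.d. outcomes and in expectation.

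The result concerns worst-case statistical complexity. Algorithm 1 is tuned with $T$, $\delta$, $c$ and $\alpha$, and solving (2) may be intractable. We do not address gap-dependent bounds or rates faster than $\sqrt T$. We also do not know whether the factor $\ln(eT)$ in (5) can be removed.

# Supplementary Material

## Appendix A. Proof of Theorem 5

We describe payoffs in $[-1,1]$. The reward is $(1+\text{payoff})/2$, so regret in rewards is half of regret in payoffs.

Let $\theta\equiv(4T)^{-1/4}\le\frac1{12}$. Outcomes and signals take values in $\{-1,+1\}$. Whatever the action, the signal has mean $\theta^2z$ under outcome $z$. Two of the actions are *bets* $a\in\{-1,+1\}$, with payoff $az$. The other two are the experts' actions, indexed by $x\in\{-1,+1\}$. The action of expert $x$ pays $\theta$ if $z=x$ and $-1$ otherwise.

(i) Let $k=2m+1$ be the smallest odd integer that is at least $64/\theta^2$, so that $k\le65/\theta^2$. The algorithm bets uniformly at random for $k$ rounds. After that it always bets on the majority of the first $k$ signals.

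Let $y$ be the mean outcome. By symmetry assume $y\ge0$. The expected payoff of the better expert is $\theta\frac{1+y}2-\frac{1-y}2$. This is at most $\theta$, and it is negative if $y\le\frac12$.

Let $g(v)$ be the expected majority of $k$ independent signs with mean $v$, so that $g(0)=0$. We have $\binom{2m}m4^{-m}\ge1/\sqrt{2k}$ and $k\theta^4\le\frac12$. Hence, for $0\le v\le\theta^2$,
$$g'(v)=k\binom{2m}m4^{-m}(1-v^2)^m\ge\sqrt{\frac k2}\cdot\frac34\ge\frac{\sqrt k}2 .$$
After round $k$, the learner's expected payoff per round is therefore
$$y\,g(\theta^2y)\ge\tfrac12y^2\theta^2\sqrt k\ge4y^2\theta .$$
This is nonnegative, and it is at least $\theta$ if $y\ge\frac12$. So only the first $k$ rounds contribute positive expected regret. The total, in rewards, is at most
$$\tfrac12\theta\min\{n,k\}\le\tfrac12\theta\sqrt{kn}\le5\sqrt n .$$

(ii) Consider the two environments with constant outcomes $+1$ and $-1$. In each, one expert has total payoff $\theta T$. The Hellinger affinity of their single-round signal distributions is $\sqrt{1-\theta^4}$. The total variation distance between their transcript laws is therefore at most
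$$\sqrt{1-(1-\theta^4)^T}\le\theta^2\sqrt T=\tfrac12 .$$
Let $E$ be the event that the learner's action sequence has nonpositive total payoff when evaluated under outcome $+1$. For every action, the payoffs under the two outcomes sum to at most zero. So on $E^c$ the sequence has negative total payoff under outcome $-1$. Since $P_{+1}(E)+P_{-1}(E^c)\ge\frac12$, in one of the two environments the total payoff is nonpositive with probability at least $\frac14$. The regret in rewards is then at least $\frac12\theta T\ge\frac13T^{3/4}$. ■

## Appendix B. Proof of Lemma 7

All expectations are under $\bar M$. Let $h_t\equiv h_{A_t}(M,\bar M)$ and $\eta\equiv\mathbb E\sum_{t\le k}h_t=k\,h_p(M,\bar M)$. Define
$$X_t\equiv\sqrt{\frac{q(S_t|A_t,M)}{q(S_t|A_t,\bar M)}}-1 .$$
Given the past and $A_t$, the variable $X_t$ has mean $-h_t$ and second moment at most $2h_t$. The absolutely continuous part of $P_M$ with respect to $P_{\bar M}$ has density $\Lambda=\prod_t(1+X_t)^2$. Thus $\mathrm{TV}(P_M,P_{\bar M})=\mathbb E(1-\Lambda)_+$.

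We claim that
$$(1-\Lambda)_+\le4\sum_tX_t^2+2\Big(-\sum_tX_t\Big)_+ .$$
If some $X_t<-\frac12$, the right side exceeds $1$. Otherwise the claim follows from $1-\Lambda\le-\ln\Lambda$ and the inequality $\ln(1+x)\ge x-x^2$, valid for $x\ge-\frac12$.

The martingale sum $\sum_t(X_t+h_t)$ has mean zero and variance at most $2\eta$. The expectation of its negative part is therefore at most $\frac12\sqrt{2\eta}$. It follows that $\mathbb E(-\sum_tX_t)_+\le\eta+\frac12\sqrt{2\eta}$. Together with $\mathbb E\sum_tX_t^2\le2\eta$, this gives
$$\mathrm{TV}(P_M,P_{\bar M})\le10\eta+\sqrt{2\eta},$$
which is less than $\frac14$ for $\eta\le\frac1{100}$. ■
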